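\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fdr}{\operatorname{FDR}}
\newcommand{\eset}{\mathcal{E}}
\newcommand{\eeset}{\widehat{\mathcal{E}}}
\newcommand{\bA}{\mathcal{A}}
\newcommand{\bB}{\mathcal{B}}

\title{False Discovery Rates of Knockoff Edges:\\ A Counterexample and Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of genes, brain regions, and species are often estimated with Gaussian graphical models.
To limit the number of spurious edges, Yu, Kaufmann, and Lederer proposed to let each sample partial correlation compete with a simulated knockoff, and they stated two finite-sample guarantees for the false discovery rate.
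In this paper, we show that both guarantees are false at every target level $q\in(0,1)$, so that no proof of them, simple or otherwise, can be given.
We then give short and elementary proofs of two corrected statements.
The first covers the unchanged method and every covariance matrix, at the price of a logarithmic factor.
The second keeps the level~$q$ but needs a condition on the signs of the test statistics.
\end{abstract}

\section{Introduction}

A standard description of a biological network with $p$ nodes is a Gaussian vector $\mathbf{x}\sim\mathcal N_p(\mathbf 0,\Sigma)$ with a positive definite covariance matrix~$\Sigma$.
Two sets of unordered pairs $e=\{i,j\}$, $i\neq j$, come with this model:
\[
\eset:=\bigl\{\{i,j\}:(\Sigma^{-1})_{ij}\neq0\bigr\}
\qquad\text{and}\qquad
\eset':=\bigl\{\{i,j\}:\Sigma_{ij}\neq0\bigr\}\,.
\]
The first set records conditional dependence and is the edge set of the network; the second records marginal dependence.
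We call the pairs outside~$\eset$ \emph{null}.
An estimate~$\eeset$ makes $D:=\#\eeset$ discoveries, of which $V:=\#(\eeset\setminus\eset)$ are false, and its false discovery rate is
\[
\fdr:=\E[V/D]\,,
\]
with $0/0:=0$ here and below.

\citet{YKL} introduced two estimators, KO and KO+, that compare the sample partial correlations with independently simulated ones.
Their main results, Theorems~3.1 and~3.2 of that paper, assert approximate FDR control for KO and exact FDR control for KO+.
Our aim was a simpler proof of these results at full strength.
That aim cannot be met, because the results are false.
We establish the following instead.
\begin{enumerate}
\item We disprove both results at every level $q\in(0,1)$. The counterexample satisfies $\eset=\eset'$ and survives the natural corrections of the statements (Theorem~\ref{thm:counter}).
\item We prove that, for the unchanged estimators and every~$\Sigma$, both bounds hold for the edge set~$\eset$ up to a factor of order $\log p$ (Theorem~\ref{thm:log}).
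\item We prove both bounds at level~$q$ under the sign condition that the original argument needs (Theorem~\ref{thm:sign}). This statement is known. Our proof takes a few lines and uses no martingales, swapping lemmas, or sequential tests.
\end{enumerate}

\paragraph{Related literature}
\citet{BC} introduce the knockoff thresholds and analyze them by optional stopping.
\citet{BCS} replace the martingale by a leave-one-out argument, which is the simplest earlier proof we know; our proof of Theorem~\ref{thm:sign} is a condensed form of theirs.
\citet{Soloff} combines a sign flip with a deterministic inequality in the same way for a different error rate.
\citet{LM} point out that the proof in \citet{YKL} has an issue and develop another method; we are not aware of an earlier disproof of the statements.
\citet{Zhang} shows that the knockoff+ threshold can fail for dependent, marginally symmetric scores in general; the question here is whether it fails for the specific scores of KO.
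The mechanism of our counterexample, non-null statistics that react to the null ones, is known from the Benjamini--Hochberg procedure: see \citet{Su} for adversarial p-values and \citet{Dobriban}, \citet{Lei}, and \citet{LW} for Gaussian models.
Our part is to realize it with sample partial correlations under the constraint $\eset=\eset'$.
The harmonic number in Theorem~\ref{thm:log} parallels the one in \citet{BY}.

\paragraph{Outline of the paper}
Section~\ref{sec:motivation} recalls the two claims and locates the gap in their proof.
Section~\ref{sec:method} defines the estimators and states our results, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:intuition} explains the counterexample informally, and Appendix~\ref{app:proofs} contains the proofs.

\section{Motivation}\label{sec:motivation}

\citet{YKL} count ordered pairs, so their counts are twice ours.
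With $V':=\#(\eeset\setminus\eset')$, their two theorems read
\begin{align}
&\text{KO satisfies }\ \E\biggl[\frac{2V'}{2D+q^{-1}}\biggr]\le q\ \text{ for every }\Sigma\,;\tag{A}\label{claimA}\\
&\text{KO+ satisfies }\ \fdr\le q\ \text{ whenever }\eset=\eset'\,.\tag{B}\label{claimB}
\end{align}
Their proof argues that each null test statistic has a symmetric distribution (their Lemma~B.3).
It then infers that the null signs are independent of each other and of the non-null signs.
This inference is not valid: the knockoffs are independent, but the sample partial correlations are not.

Three lesser problems accompany this gap.
First, $V'$ counts a true edge as an error if its endpoints happen to be uncorrelated.
Second, counting each pair twice halves the effect of the ``$+1$'' in the KO+ threshold.
Third, the knockoffs have $n-p$ degrees of freedom, whereas the null partial correlations of uncentered data have $n-p+1$.
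Each of these is easy to correct, and one could hope that the claims then become true.
We therefore work in a framework that contains both the printed and the corrected versions.

\section{Method}\label{sec:method}

We first write KO and KO+ as members of one family and then state what this family does and does not guarantee.
Throughout, $q\in(0,1)$, $n>p$, and $X\in\R^{n\times p}$ has independent $\mathcal N_p(\mathbf 0,\Sigma)$ rows.

\subsection{The KO Strategy}

\textit{Step 1: Knockoffs.}
With $K:=(X^\top X)^{-1}$, the sample partial correlation of $e=\{i,j\}$ and its knockoff are
\[
R_e:=-\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}}
\qquad\text{and}\qquad
R^\circ_e:=\frac{T_e}{\sqrt{\nu+T_e^2}}\,,
\]
where the $T_e$ are Student variables with $\nu$ degrees of freedom, independent of each other and of~$X$.
The printed choice is $\nu=n-p$.
All our results hold for both $\nu=n-p$ and $\nu=n-p+1$.

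\medskip\noindent
\textit{Step 2: Test statistics.}
Under elementwise hard-thresholding, an entry enters the model at its absolute value.
The statistics of \citet{YKL} are therefore
\[
W_e:=\bigl(|R_e|\vee|R_e^\circ|\bigr)\sign\bigl(|R_e|-|R_e^\circ|\bigr)\,.
\]

\noindent
\textit{Step 3: Threshold.}
Let $N^+(t):=\#\{e:W_e\ge t\}$ and $N^-(t):=\#\{e:W_e\le-t\}$, and let $\mathcal W$ be the set of non-zero values of the~$|W_e|$.
For an offset $a\in[0,1]$, the scheme $\mathrm{KO}_a$ returns
\begin{equation}\label{eq:threshold}
\eeset:=\{e:W_e\ge\hat t\,\}\,,\qquad
\hat t:=\min\bigl\{t\in\mathcal W:\ a+N^-(t)\le qN^+(t)\bigr\}\,,
\end{equation}
where $\min\emptyset:=\infty$.
(The original has $N^+(t)\vee1$ in place of $N^+(t)$. This changes the threshold only if both versions select nothing.)

KO is $\mathrm{KO}_0$, the printed KO+ is $\mathrm{KO}_{1/2}$, and KO+ with each pair counted once is $\mathrm{KO}_1$.

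\subsection{Mathematical Support}

Two small examples already refute the claims as printed.

\begin{proposition}[Failure of the Printed Claims]\label{prop:printed}
\textup{(i)} Let $\Sigma$ be tridiagonal with $2$ on the diagonal and $-1$ next to it. As $n\to\infty$, the expectation in~\eqref{claimA} tends to
\[
\frac{(p-1)(p-2)}{p(p-1)+q^{-1}}\,,
\]
which is $6/17$ for $p=4$, $q=0.2$, and arbitrarily close to~$1$ for large~$p$.

\textup{(ii)} Let $p=4$, $\Sigma=I$, and $q=1/2$. As $n\to\infty$, the FDR in~\eqref{claimB} tends to $9/16$.
\end{proposition}

\noindent
These examples exploit the first two of the lesser problems.
The next result shows that no correction of the lesser problems saves the claims.

\begin{theorem}[Failure at Every Level]\label{thm:counter}
For every $q\in(0,1)$, there are $n>p$ and a positive definite $\Sigma$ with $\eset=\eset'$ such that $\mathrm{KO}_0$, $\mathrm{KO}_{1/2}$, and $\mathrm{KO}_1$ all satisfy
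\[
\E\biggl[\frac{V}{D+q^{-1}}\biggr]>q\,.
\]
\end{theorem}

\noindent
Here $V'=V$, and $V/(D+q^{-1})\le 2V/(2D+q^{-1})\le V/D$.
Hence, \eqref{claimA} and~\eqref{claimB} both fail, whether pairs are counted once or twice.

We now turn to guarantees.
Let $m$ be the number of null pairs and $H_m:=\sum_{l=1}^m1/l$, so that $H_m\le1+2\log p$.

\begin{theorem}[FDR Control up to a Logarithm]\label{thm:log}
For every positive definite $\Sigma$, every $n>p$, and every $a\in[0,1]$, the scheme $\mathrm{KO}_a$ satisfies
\[
\E\biggl[\frac{V}{D+(1-a)/q}\biggr]\le 2H_m\,q\,.
\]
\end{theorem}

\noindent
The theorem does not require $\eset=\eset'$.
It shows that $\mathrm{KO}_1$ run at level $q/(2+4\log p)$ has $\fdr\le q$ in every Gaussian graphical model.
It also shows that the printed claims hold with $V$ in place of~$V'$ and $4H_mq$ on the right-hand sides.
For~\eqref{claimA}, use $2V/(2D+q^{-1})\le2V/(D+q^{-1})$.
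For~\eqref{claimB}, note that a non-empty selection of $\mathrm{KO}_{1/2}$ has $qD\ge1/2$, so that $D+1/(2q)\le2D$.

The logarithm disappears under a condition on the signs.
We write $W_{-e}$ for the statistics other than~$W_e$.

\begin{theorem}[FDR Control Under a Sign Condition]\label{thm:sign}
Let $(W_e)$ be any random vector such that, for every null pair~$e$,
\begin{equation}\label{eq:sign}
\Pr\bigl(W_e>0\bigm| |W_e|,W_{-e}\bigr)\le\Pr\bigl(W_e<0\bigm| |W_e|,W_{-e}\bigr)\,.
\end{equation}
Then, for every $a\in[0,1]$, the rule~\eqref{eq:threshold} satisfies
\[
\E\biggl[\frac{V}{D+(1-a)/q}\biggr]\le q\,.
\]
\end{theorem}

\noindent
The cases $a=0$ and $a=1$ are the approximate and exact guarantees of \citet{BC}, under a condition of the type used by \citet{BCS}.
Condition~\eqref{eq:sign} holds if the null signs are independent fair coins given the magnitudes and the non-null signs, which is the property that the original proof relies on.
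By Theorem~\ref{thm:counter}, the KO statistics do not satisfy~\eqref{eq:sign} in general.

\section{Discussion}\label{sec:discussion}

KO and KO+ do not control their error rates at the nominal level, but the independence of the knockoffs limits the inflation, measured against~$\eset$, to a logarithmic factor.

The excess that we establish in Theorem~\ref{thm:counter} is small, and the covariance matrix is large and ill-conditioned.
The result therefore does not conflict with the favorable simulations of \citet{YKL}.
We do not know whether the factor $2H_m$ in Theorem~\ref{thm:log} can be replaced by a universal constant.
Our proof uses only the marginal laws of the null partial correlations, so their joint law may leave room for improvement.

\appendix

\section{Further Intuition}\label{app:intuition}

This section is informal and is not used in the proofs.
The network behind Theorem~\ref{thm:counter} has two tightly connected blocks and many isolated nodes.
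All sample partial correlations between the two blocks are driven by a single normal variable.
In particular, the null pairs between the blocks share one p-value~$Q_0$.

The isolated nodes stabilize the cutoff.
On the p-value scale, it is about $\theta\hat g$, where $\theta$ is small and $\hat g\in[1,2]$ measures the number of discoveries within and between the two blocks.
The excess of the FDR over~$q$ is then roughly proportional to
\[
\E\bigl[\one\{Q_0\le\theta\hat g\}/\hat g\bigr]-\theta\,.
\]
This would be zero if $\hat g=2$ whenever $Q_0\le2\theta$.
We add weak edges between the blocks that are detected when $Q_0$ is close to~$2\theta$ but missed when $Q_0$ is close to~$\theta$.
The null pairs are then selected just as often, but they are sometimes accompanied by fewer true discoveries.
The excess becomes positive.

\section{Proofs}\label{app:proofs}

We prove the two guarantees first and the counterexamples afterward.
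We abbreviate $c:=(1-a)/q$.

\subsection{The Guarantees}

Theorem~\ref{thm:sign} rests on a deterministic inequality.
Let $t_e$ and $D_e$ be the threshold and the number of discoveries that~\eqref{eq:threshold} produces when $W_e$ is replaced by~$|W_e|$, and set
\[
Y_e:=\frac{\one\{|W_e|\ge t_e\}}{D_e+c}\,.
\]

\begin{lemma}[Flipping One Sign]\label{lem:flip}
Every real vector $(W_e)$ satisfies $\sum_e\one\{W_e<0\}\,Y_e\le q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Only the pairs in $J:=\{e:W_e\le-t_e\}$ contribute, and we may assume $J\neq\emptyset$.
Define
\[
t^*:=\min\bigl\{t\in\mathcal W:\ a+N^-(t)-1\le q\bigl(N^+(t)+1\bigr)\bigr\}\,,\qquad D^*:=N^+(t^*)+1\,.
\]
For $e\in J$ and $t\le|W_e|$, the inequality in this display is the one that defines~$t_e$.
Since $t_e\le|W_e|$, it follows that $t_e=t^*$ and $D_e=D^*$.
The sum thus equals $\#J/(D^*+c)$, and $\#J\le N^-(t^*)\le q(D^*+c)$.
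\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
The replacement changes nothing if $W_e>0$, and $Y_e$ is a function of $(|W_e|,W_{-e})$.
Hence, by~\eqref{eq:sign} and Lemma~\ref{lem:flip},
\[
\E\biggl[\frac{V}{D+c}\biggr]
=\sum_{e\text{ null}}\E\bigl[\one\{W_e>0\}Y_e\bigr]
\le\sum_{e\text{ null}}\E\bigl[\one\{W_e<0\}Y_e\bigr]\le q\,.\qedhere
\]
\end{proof}

\noindent
The thresholds $t_e$, and the fact that they agree on~$J$, are due to \citet[Lemma~6]{BCS}.
Writing down their common value lets us bound the error rate directly, for all offsets at once, without passing through the ratio of positive to negative nulls.

For Theorem~\ref{thm:log}, we use the independence of the knockoffs in place of~\eqref{eq:sign}.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $F(t):=\Pr(|R^\circ_e|>t)$ and $P_e:=F(|R_e|)$.
For a null pair $e=\{i,j\}$, the quantity $R_e\sqrt{(n-p+1)/(1-R_e^2)}$ is the $t$-statistic of a zero coefficient in the regression of column~$i$ of~$X$ on the other $p-1$ columns.
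It is therefore a Student variable with $n-p+1$ degrees of freedom \citep{Fisher}.
In terms of independent chi-squared variables,
\[
R_e^2\sim\frac{\chi_1^2}{\chi_1^2+\chi^2_{n-p+1}}
\qquad\text{and}\qquad
(R_e^\circ)^2\sim\frac{\chi_1^2}{\chi_1^2+\chi^2_{\nu}}\,.
\]
As $\nu\le n-p+1$, the null $P_e$ are stochastically at least as large as a uniform variable on $[0,1]$.

For a null pair~$e$, let $B_e$ count the null pairs $e'\neq e$ with $|R^\circ_{e'}|>|R_{e'}|\vee|R_e|$.
If $e$ is selected, then $|R_e|\ge\hat t$, so that $1+B_e\le1+N^-(\hat t)\le q(D+c)$.
Thus,
\[
\frac{V}{D+c}\le q\sum_{e\text{ null}}\frac1{1+B_e}\,,
\]
and it suffices to show $\E[1/(1+B_e)]\le2H_m/m$.
This is trivial for $m=1$, so let $m\ge2$.

Given~$X$, the count $B_e$ is a sum of $m-1$ independent Bernoulli variables with means $P_e\wedge P_{e'}$.
For $y\in[0,1]$, the inequality of arithmetic and geometric means gives
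\[
\E\bigl[(1-y)^{B_e}\bigm|X\bigr]=\prod_{e'}\bigl(1-y(P_e\wedge P_{e'})\bigr)
\le\frac1{m-1}\sum_{e'}\Bigl[(1-yP_e)^{m-1}+(1-yP_{e'})^{m-1}\Bigr]\,.
\]
Each power on the right has expectation at most $\int_0^1(1-yu)^{m-1}\,du$.
Integrating over~$y$ yields
\[
\E\biggl[\frac1{1+B_e}\biggr]\le2\int_0^1\!\!\int_0^1(1-yu)^{m-1}\,du\,dy
=\frac2m\int_0^1\frac{1-(1-y)^m}{y}\,dy=\frac{2H_m}{m}\,.\qedhere
\]
\end{proof}

\subsection{The Counterexamples}

\begin{proof}[Proof of Proposition~\ref{prop:printed}]
(i) We have $(\Sigma^{-1})_{ij}=i(p+1-j)/(p+1)\neq0$ for $i\le j$.
Every $|R_e|$ thus converges in probability to a positive number, while $R^\circ_e\to0$.
With probability tending to one, all $W_e$ are positive and KO selects all pairs.
In that case, $2D=p(p-1)$ and $2V'=(p-1)(p-2)$.

(ii) By the central limit theorem and the delta method, the twelve variables $\sqrt nR_e$ and $\sqrt nR_e^\circ$ converge jointly to independent standard normals.
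The six signs of the~$W_e$, listed by decreasing magnitude, therefore converge to independent fair signs.
The printed KO+ makes a discovery if and only if some initial segment of this list has $N^+\ge2N^-+1$.
With six signs, this means that the list begins with $+$ or with $-,+,+,+$.
All discoveries are false, so the FDR tends to $1/2+1/16$.
\end{proof}

For Theorem~\ref{thm:counter}, we define an idealized model, show that it is a limit of Gaussian graphical models with $\eset=\eset'$, and then bound its error rate from below.

We work on the p-value scale.
Let $\psi(x):=\Pr(|\mathcal N(0,1)|\ge|x|)$, and from now on let $P_e:=\psi(\sqrt nR_e)$ and $U_e:=\psi(\sqrt nR_e^\circ)$.
Call $e$ \emph{positive} if $P_e<U_e$ and \emph{negative} if $P_e>U_e$, and call $P_e\wedge U_e$ its \emph{score}.
A score $s$ is \emph{feasible} if
\[
a+\#\{\text{negative pairs with score}\le s\}\le q\,\#\{\text{positive pairs with score}\le s\}\,.
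\]
Then $\mathrm{KO}_a$ selects the positive pairs whose score is at most the largest feasible score~$\hat s$.

\paragraph{The idealized model}
Let $\lambda$ be a large integer and $k$ a multiple of~$4$.
Define $b$, $\theta$, and $z>0$ by
\[
b:=2\lambda+\frac{\lambda^2}2\,,\qquad\theta:=\frac{q}{(1-q)b}\,,\qquad\psi(z)=\frac{3\theta}2\,.
\]
For a standard normal variable~$Z$, set
\[
Q_0:=\psi(Z)\,,\qquad Q_1:=\psi(2z-|Z|)\,,\qquad Q_2:=\psi(2z+|Z|)\,.
\]
Note that $Q_0$ is uniform and $Q_2\le Q_0\wedge Q_1$.
The model has five types of pairs:
\begin{center}
\begin{tabular}{lll}
\hline
number of pairs & status & $P_e$\\
\hline
$k(k-1)$ & edge & $0$\\
$k^2/2$ & null & $Q_0$\\
$k^2/4$ & edge & $Q_1$\\
$k^2/4$ & edge & $Q_2$\\
$2\lambda k^2+\binom{\lambda k}2$ & null (``background'') & uniform\\
\hline
\end{tabular}
\end{center}
The background consists of $2\lambda k$ groups of size~$k$ and $\binom{\lambda k}2$ groups of size one.
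The pairs in a group share one p-value, and these p-values are independent of each other and of~$Z$.
The $U_e$ are independent uniform variables, independent of everything else.

\begin{lemma}[Realization]\label{lem:real}
Fix $\lambda$ and $k$.
There is a sequence of Gaussian models with $n>p$ and $\eset=\eset'$ along which, for every $a\in[0,1]$, the expectation $\E[V/(D+q^{-1})]$ converges to its value in the idealized model.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Split $p:=(2+\lambda)k$ nodes into two blocks $\bA$ and~$\bB$ of size~$k$ and $\lambda k$ blocks of size one.
For $\varepsilon\in(0,1)$, let $M$ have ones on the diagonal, $1-\varepsilon$ for distinct nodes of the same block, and zeros elsewhere.
Let $u\in\R^p$ equal $+1$ on one half of~$\bA$ and $-1$ on the other half.
Let $w\in\R^p$ equal $+1$ on one quarter of~$\bB$ and $-1$ on another quarter.
All other entries of $u$ and~$w$ are zero.
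Define
\[
\Sigma^{-1}:=M+\frac{2z}{\sqrt n}\,\Delta\,,\qquad\Delta:=uw^\top+wu^\top.
\]
This matrix is positive definite for large~$n$, because $M$ is.

We first check that $\eset=\eset'$ for large~$n$.
Since $Mu=\varepsilon u$ and $Mw=\varepsilon w$, the matrix $\Sigma^{-1}$ leaves the span of $u$ and~$w$ invariant and agrees with~$M$ on the orthogonal complement.
In the orthonormal basis $u/\|u\|,w/\|w\|$ of the span, it has diagonal entries~$\varepsilon$ and non-zero off-diagonal entries.
Inverting this $2\times2$ matrix gives
\[
\Sigma=M^{-1}+\alpha\,uu^\top+\beta\,ww^\top+\gamma\,\Delta\qquad\text{with }\gamma\neq0\,.
\]
Between different blocks, $\Sigma_{ij}$ and $(\Sigma^{-1})_{ij}$ are thus both non-zero multiples of~$\Delta_{ij}$.
For distinct nodes within $\bA$ or~$\bB$, we have $(\Sigma^{-1})_{ij}=1-\varepsilon\neq0$ and
\[
\Sigma_{ij}\to(M^{-1})_{ij}=-\frac{1-\varepsilon}{\varepsilon\,(\varepsilon+k(1-\varepsilon))}\neq0\,.
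\]
Hence $\eset=\eset'$.

We next let $n\to\infty$.
Write $X^\top X/n=\Sigma^{1/2}(I+G_n/\sqrt n)\Sigma^{1/2}$.
By the central limit theorem, $G_n$ converges in law to a symmetric matrix~$G$ whose entries on and above the diagonal are independent centered normals with variances $2$ and~$1$, respectively.
Therefore,
\[
nK=\Sigma^{-1}-n^{-1/2}\,\Sigma^{-1/2}G_n\Sigma^{-1/2}+O_{\Pr}(1/n)\,.
\]
Within $\bA$ and~$\bB$, this gives $P_e\to0$.
Between different blocks, it gives the joint convergence in law
\[
\sqrt n\,R_{\{i,j\}}\to Z_{ij}-2z\Delta_{ij}\,,
\]
where the $Z_{ij}:=(M^{1/2}GM^{1/2})_{ij}$ are centered and jointly normal with
\[
\operatorname{Cov}(Z_{ij},Z_{i'j'})=M_{ii'}M_{jj'}+M_{ij'}M_{ji'}\,.
\]
The $U_e$ converge to independent uniform variables, independent of the~$Z_{ij}$.

We then let $\varepsilon\to0$.
The covariance tends to one if $\{i,j\}$ and $\{i',j'\}$ join the same two blocks and to zero otherwise.
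In the limit, there is one independent standard normal for each pair of blocks; let $Z$ be the one for $\bA$ and~$\bB$.
Among the $k^2$ pairs that join $\bA$ and~$\bB$, one half has $\Delta_{ij}=0$, one quarter has $\Delta_{ij}=1$, and one quarter has $\Delta_{ij}=-1$.
Their p-values are $Q_0$ and, in some order, $Q_1$ and~$Q_2$; the order does not affect the law of $(V,D)$.
The pairs that involve a block of size one form the background.
The limit is thus the idealized model.

Finally, in this limit, the $U_e$ almost surely differ from each other and from all p-values.
Ties between scores then occur only among positive pairs.
Breaking such ties does not change the selection, because adding positive pairs preserves feasibility.
The bounded function $V/(D+q^{-1})$ of $(P_e,U_e)_e$ is therefore locally constant at almost every point of the limit law.
Its expectation converges along any sequence with $\varepsilon\to0$ and $n\to\infty$ fast enough.
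\end{proof}

\begin{lemma}[Excess]\label{lem:excess}
In the idealized model, for every $a\in[0,1]$,
\[
\liminf_{k\to\infty}\ \E\biggl[\frac{V}{D+q^{-1}}\biggr]\ge q+\frac{1-q}{56}\,\theta-o(\theta)\qquad\text{as }\lambda\to\infty\,.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
The proof has four steps.
Throughout, $\theta$ is small enough in terms of~$q$, and the constants in $O(\cdot)$ depend only on~$q$.

\smallskip\noindent
\textit{Step 1: The counts.}
Let $h(s):=b(s-s^2/2)$ and $(\omega_0,\omega_1,\omega_2):=(1/2,1/4,1/4)$.
Consider the numbers of positive, negative, and positive null pairs with score at most~$s$, each divided by~$k^2$.
As $k\to\infty$, they converge in probability, uniformly in $s\in[0,1]$, to
\begin{align*}
f^+(s)&:=h(s)+1+\textstyle\sum_l\omega_l(1-Q_l)\one\{Q_l\le s\}\,,\\
f^-(s)&:=h(s)+\textstyle\sum_l\omega_l\,(Q_l\wedge s)\,,\\
f^0(s)&:=h(s)+\tfrac12(1-Q_0)\one\{Q_0\le s\}\,.
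\end{align*}
For the pairs with p-values $Q_0,Q_1,Q_2$, this is the Glivenko--Cantelli theorem for the~$U_e$.
A background pair is positive with score at most~$s$ with probability $s-s^2/2$, and likewise negative.
The background has at most $bk^2$ pairs in independent groups of size at most~$k$, so its normalized counts have variance at most $b/k$.
They converge pointwise to~$h$, and uniformly because they are monotone and $h$ is continuous.

In Steps~2 and~3, we take $k\ge1/\theta$ and work on the event that the three uniform errors are at most~$\theta^2$.
Its probability tends to one as $k\to\infty$.

\smallskip\noindent
\textit{Step 2: The cutoff.}
Let $g(s):=1+\sum_l\omega_l\one\{Q_l\le s\}\in[1,2]$.
Since $(1-q)b=q/\theta$,
\begin{equation}\label{eq:balance}
f^-(s)-qf^+(s)=q\Bigl(\frac{s-s^2/2}{\theta}-g(s)\Bigr)+\rho(s)\qquad\text{with }0\le\rho(s)\le2s\,.
\end{equation}
The score $0$ is feasible, and~\eqref{eq:balance} is at least $q/2$ for $s\ge5\theta$.
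Hence, $\hat s$ exists and $\hat s<5\theta$.
There are larger scores, as $h(1)-h(5\theta)>2\theta^2$.
The next one is infeasible, so it belongs to a single negative pair.
The two sides of the feasibility inequality at~$\hat s$ therefore differ by less than one, and
\begin{equation}\label{eq:tight}
f^-(\hat s)=qf^+(\hat s)+O(\theta^2)\,.
\end{equation}
With $\hat g:=g(\hat s)$, Displays~\eqref{eq:balance} and~\eqref{eq:tight} give
\[
\hat s=\theta\hat g+O(\theta^2)
\qquad\text{and}\qquad
f^+(\hat s)=b\hat s+\hat g+O(\theta)=\frac{\hat g}{1-q}+O(\theta)\,.
\]
By~\eqref{eq:tight} and $f^+\ge1$,
\[
\frac{V}{D+q^{-1}}-q=\frac{f^0(\hat s)-f^-(\hat s)}{f^+(\hat s)}+O(\theta^2)\,.
\]
The background cancels in the numerator. Using $Q_2\le Q_1$, we find
\[
f^0(\hat s)-f^-(\hat s)\ge\tfrac12\bigl[(1-5\theta)\one\{Q_0\le\hat s\}-\hat s-(Q_1\wedge5\theta)\bigr]\,.
\]
The last three displays yield
\begin{equation}\label{eq:lower}
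\frac{V}{D+q^{-1}}-q\ge\frac{1-q}2\biggl[\bigl(1-O(\theta)\bigr)\frac{\one\{Q_0\le\hat s\}}{\hat g}-\theta\biggr]-\frac{Q_1\wedge5\theta}2-O(\theta^2)\,.
\end{equation}

\smallskip\noindent
\textit{Step 3: The null group.}
We show that
\begin{equation}\label{eq:gain}
\frac{\one\{Q_0\le\hat s\}}{\hat g}\ge\frac12\,\one\Bigl\{Q_0\le2\theta-\frac{5\theta^2}q\Bigr\}+\frac1{14}\,\one\Bigl\{\frac\theta2\le Q_0\le\theta\Bigr\}\,.
\end{equation}
Suppose that $Q_0\le2\theta-5\theta^2/q$.
If $Q_0<3\theta/2$, we use that $Q_2\le Q_0$ implies $g(Q_0)\ge7/4$.
If $Q_0\ge3\theta/2$, then $|Z|\le z$, so that also $Q_1\le Q_0$ and $g(Q_0)=2$.
In both cases, \eqref{eq:balance} is at most $-\theta$ at $s=Q_0$.
Moreover, $Q_0$ is a score, because $f^0$ jumps there by more than~$2\theta^2$.
Thus, $Q_0$ is a feasible score, and $Q_0\le\hat s$.
As $\hat g\le2$, this accounts for the first term in~\eqref{eq:gain}.

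Suppose in addition that $\theta/2\le Q_0\le\theta$.
As $\lambda\to\infty$, we have $z\to\infty$, and the tail formula $\psi(x)\sim\sqrt{2/\pi}\,e^{-x^2/2}/x$ gives $\psi(z+y/z)/\psi(z)\to e^{-y}$ uniformly in $|y|\le2$.
Since $Q_0/\psi(z)\in[1/3,2/3]$, we can write $|Z|=z+y/z$ with $y\in[0,2]$.
Then,
\[
Q_0Q_1=\psi(z+y/z)\,\psi(z-y/z)=\bigl(9/4+o(1)\bigr)\theta^2\,.
\]
Hence, $Q_1\ge(9/4-o(1))\theta$, whereas $\hat s\le2\theta+O(\theta^2)$.
It follows that $Q_1>\hat s$ and $\hat g\le7/4$.
Since $4/7=1/2+1/14$, this proves~\eqref{eq:gain}.

\smallskip\noindent
\textit{Step 4: Expectations.}
The right-hand side of~\eqref{eq:gain} has expectation $\theta+\theta/28-O(\theta^2)$.
For each fixed value of~$Z$, we have $Q_1/\theta=\frac32\psi(2z-|Z|)/\psi(z)\to0$ as $\lambda\to\infty$, so $\E[Q_1\wedge5\theta]=o(\theta)$ by bounded convergence.
We insert~\eqref{eq:gain} into~\eqref{eq:lower} and take expectations.
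All quantities are bounded, so the complement of the event in Step~1 contributes nothing as $k\to\infty$.
What remains is the lower bound $\frac{1-q}2\cdot\frac{\theta}{28}-o(\theta)$ on the excess.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Lemma~\ref{lem:excess}, we can choose first $\lambda$ and then $k$ such that $\E[V/(D+q^{-1})]>q$ in the idealized model for all $a\in\{0,1/2,1\}$.
By Lemma~\ref{lem:real}, these three strict inequalities also hold in some Gaussian model with $n>p$ and $\eset=\eset'$.
\end{proof}

\end{document}
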